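\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\GPI}{\texttt{GPI}}
\newcommand{\hold}{\mathrm{hold}}

\title{Sharp Thresholds for Generalized Policy Iteration\\ in Continuous MDPs with Bounded Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharma, Jain and Hegde analyze generalized policy iteration for MDPs with continuous states and actions whose transition densities are bounded by a constant $C_\mu$. Their analysis uses a number of iterations proportional to the horizon $H=1/(1-\gamma)$. We determine when this can be improved. With exact policy evaluation, the worst-case number of iterations for a fixed relative accuracy is bounded independently of $H$ if $C_\mu<3/2$, and is $\Theta(H)$ if $C_\mu>3/2$. With a single evaluation step the threshold is $2$, and above $2$ no evaluation depth helps. Between the thresholds, more accurate evaluation is harmful: just above $3/2$, a large depth $m$ costs $\min\{\Theta(H),e^{\Theta(m)}\}$ iterations. The hard instances have one-dimensional states and actions and unit Lipschitz constants.
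\end{abstract}

\section{Introduction}

Actor-critic algorithms alternate between evaluating a policy and improving it. Sharma, Jain and Hegde \cite{SJH} study such an algorithm, \texttt{RANDPOL}, for continuous state and action spaces. They assume that the MDP is Lipschitz in the action and, following \cite{MS}, that its transition densities are bounded by a constant $C_\mu$. Their error analysis runs for $K^*$ iterations, where $K^*$ is the horizon $H=1/(1-\gamma)$ times a logarithm. The condition printed in their Theorem 1 is much weaker, since at fixed confidence it can be met with $O(\log K^*)$ iterations. We ask how many iterations these assumptions really require, and whether a more thorough critic reduces the number.

There are reasons to expect fast convergence. Policy iteration \cite{Howard} is a Newton method, and under regularity conditions it converges superlinearly near the solution \cite{PB,SR}. Its values dominate those of value iteration \cite[Theorem 6.4.6]{Put}. If all policies return quickly to a common state, it behaves as if the discount factor were fixed \cite{AG}. For value iteration, it is enough that the transition laws overlap pairwise \cite[Section 6.6]{Put}; see \cite{Lee} for a recent treatment. On the other hand, the general guarantees are linear in $H$, both in finite MDPs \cite{Ye,Sch} and for partial evaluation of any depth \cite{AMPI}.

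Superpolynomial lower bounds in the number of states are known for policy iteration \cite{Fri,Fea}, recently even for deterministic MDPs \cite{ZY}. The closest work to ours is by Johnson, Pike-Burke and Rebeschini \cite{JPR}, who show that policy iteration can contract at rate only $\gamma$ for $n$ iterations on an MDP with $2n+1$ states. These results do not control $C_\mu$. In a deterministic MDP, for instance, $C_\mu$ is at least the number of states that can be entered.

We make three contributions. First, we show that policy iteration has a sharp threshold at $C_\mu=3/2$. Just above it, policy iteration can need $\Omega(H)$ iterations on an MDP where every policy mixes in constant time and the one-step update of \texttt{RANDPOL} needs $O(1)$ iterations. Second, we show that in this regime the worst-case number of iterations grows exponentially with the evaluation depth, and we prove an exponential upper bound as well. Third, we show that for $C_\mu>2$ every depth needs $\Omega(H)$ iterations, and that at $C_\mu=9$ the logarithm in $K^*$ is also necessary. To our knowledge, these are the first lower bounds linear in $H$ for policy iteration under a constant density bound.

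Section \ref{sec:prelim} fixes the setting and Section \ref{sec:algo} states the results. Section \ref{sec:analysis} gives the main construction and the upper bounds, and Section \ref{sec:examples} treats high accuracy. The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $(\X,\U,P,r,\gamma)$ be a discounted MDP and put $H=1/(1-\gamma)$. We use the assumptions of \cite{SJH}, with rewards normalized.

\begin{assumption}[\textbf{Regularity}]\label{as:1}
The sets $\X\subset\mathbb R^{d_X}$ and $\U\subset\mathbb R^{d_U}$ are compact, $\U$ is convex, and $|r|\le1$.
\end{assumption}

\begin{assumption}[\textbf{Lipschitz actions}]\label{as:2}
For all $x,u,u'$ and all Borel sets $B$,
\[
|r(x,u)-r(x,u')|\le L_r\|u-u'\|,\qquad |P(B|x,u)-P(B|x,u')|\le L_p\|u-u'\|.
\]
\end{assumption}

\begin{assumption}[\textbf{Bounded densities}]\label{as:3}
There is a probability measure $\mu$ on $\X$ such that every $P(\cdot|x,u)$ has a density at most $C_\mu$ with respect to $\mu$.
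\end{assumption}

All functions below are bounded and measurable. Write $Pf(x,u)=\int f\,dP(\cdot|x,u)$ and $P_\pi f(x)=Pf(x,\pi(x))$. The Bellman operators are
\[
T_\pi V(x)=r(x,\pi(x))+\gamma P_\pi V(x),\qquad TV(x)=\max_u\,(r+\gamma PV)(x,u).
\]
Their fixed points are $V^\pi$ and $V^*$, and $Q^\pi=r+\gamma PV^\pi$, $Q^*=r+\gamma PV^*$. A policy is greedy for $V$ if $T_\pi V=TV$. Its relative error is $\Err(\pi)=\|Q^*-Q^\pi\|_\infty/H$.

Let $\spn f=\sup f-\inf f$ and $\rho=C_\mu-1$. Any two transition densities satisfy $|p-p'|\le C_\mu$ and $\int(p-p')^+d\mu\le\int(C_\mu-p')\,d\mu=\rho$. Hence, with the span of $Pf$ taken over all state-action pairs,
\begin{equation}\label{eq:span}
\spn(Pf)\le\rho\,\spn f,\qquad \spn(Pf)\le C_\mu\|f\|_{1,\mu}.
\end{equation}

\section{The Algorithm}\label{sec:algo}

We study generalized, or modified \cite{PS}, policy iteration with evaluation depth $m\in\{1,2,\ldots,\infty\}$. We use the convention $T_\pi^\infty V=V^\pi$.

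\medskip
\noindent\textbf{Algorithm} $\GPI(m)$. Set $V_0=0$. For $k=1,2,\ldots$,
\begin{enumerate}
\item Policy improvement: choose any $\pi_k$ that is greedy for $V_{k-1}$.
\item Policy evaluation: set $V_k=T_{\pi_k}^mV_{k-1}+\xi_k$.
\end{enumerate}

Here $\xi_k$ is the error of the critic, and it is zero unless stated otherwise. In terms of $Q_k=r+\gamma PV_k$, $\GPI(1)$ is \texttt{RANDPOL} with its sampling and approximation errors removed, which is value iteration. $\GPI(\infty)$ is policy iteration. Our main result is the following.

\begin{theorem}\label{thm:lower}
Let $H\ge100$ and $0<\eta\le1/10$, and consider either of the cases
\begin{itemize}
\item[(a)] $C_\mu=3/2+\eta$, \ $1\le m\le\infty$, \ $N=\frac{\eta}{12}\min\{H,\frac1{13}(5/3)^m\}$;
\item[(b)] $C_\mu=2+\eta$, \ $2\le m\le\infty$, \ $N=\frac{\eta}{12}H$.
\end{itemize}
There is an MDP satisfying Assumptions \ref{as:1}--\ref{as:3} with $d_X=d_U=1$ and $L_r=L_p=1$ on which every run of $\GPI(m)$ with errors $\|\xi_k\|_{1,\mu}\le1/(40H)$ satisfies
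\[
Q^*(x,u)-Q^{\pi_k}(x,u)\ge H/10\qquad\text{for all }(x,u)\text{ and all }1\le k\le N.
\]
In case (b), the MDP does not depend on $m$.
\end{theorem}

A larger constant $C_\mu$ also forces the logarithmic dependence on the accuracy.

\begin{theorem}\label{thm:log}
For all $\gamma\in(0,1)$ and $n\ge1$ there is an MDP satisfying Assumptions \ref{as:1}--\ref{as:3} with $C_\mu=9$, $L_r=L_p=1$, $d_X=1$ and $d_U=\lceil\log_2(n+1)\rceil$ on which, for every $2\le m\le\infty$, $\GPI(m)$ satisfies
\[
Q^*(x,u)-Q^{\pi_k}(x,u)\ge\gamma^{3k+3}H/3\qquad\text{for all }(x,u)\text{ and all }1\le k\le n.
\]
\end{theorem}

The next theorem gives the corresponding upper bounds. Part (a) is classical, and part (b) is a routine extension of the span contraction of value iteration \cite{Put}. Part (c) needs a new argument.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:1}--\ref{as:3}, $\GPI(m)$ satisfies the following for all $k\ge0$.
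\begin{itemize}
\item[(a)] $\Err(\pi_{k+1})\le2\gamma^k$.
\item[(b)] If $C_\mu<2$, then $\Err(\pi_{k+1})\le\frac{2\rho}{1-\rho}(\rho+\rho^2+\cdots+\rho^m)^k$.
\item[(c)] If $C_\mu\le1.54$ and $20\le m<\infty$, then $\Err(\pi_{k+2})\le4m\Lambda e^{-k/\Lambda}$, where $\Lambda=300\cdot50^m$.
\end{itemize}
\end{theorem}

\paragraph{Remark:} Fix $0<\epsilon<1/10$. The table gives the worst-case number of iterations needed for $\Err(\pi_k)\le\epsilon$, with constants depending only on $C_\mu$ and $\epsilon$. The lower bound for $m=1$ is standard and is recalled in Section \ref{sec:examples}.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $C_\mu<3/2$ & $3/2<C_\mu<2$ & $C_\mu>2$\\
\midrule
$m=1$ & $O(1)$ & $O(1)$ & $\Theta(H)$\\
$2\le m<\infty$ & $O(1)$ & $\Omega(\min\{H,(5/3)^m\})$ & $\Theta(H)$\\
$m=\infty$ & $O(1)$ & $\Theta(H)$ & $\Theta(H)$\\
\bottomrule
\end{tabular}
\end{center}
For $3/2<C_\mu\le1.54$ and large $m$, the middle entry is $\min\{\Theta(H),e^{\Theta(m)}\}$. Theorems \ref{thm:lower} and \ref{thm:log} are pointwise, so they hold in the $L_1$ norm of \cite{SJH}. The bound in \cite{SJH} multiplies the per-iteration error by order $H^2$, so errors of order $1/H$ are the relevant scale.

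Theorem \ref{thm:upper}(b) uses only the first inequality of \eqref{eq:span}. Thus the critical Dobrushin coefficient, meaning the largest total variation distance between two transition laws, is exactly $1/2$ for policy iteration and $1$ for value iteration. This is consistent with the domination of value iteration by policy iteration. When $C_\mu<2$, the error $V^*-V_k$ of value iteration is large but nearly constant, and the greedy step ignores constants.

\section{Theoretical Analysis}\label{sec:analysis}

We first build the MDP of Theorem \ref{thm:lower}, then analyze one iteration, and then propagate the result through the iterations. The upper bounds come last.

The constructions are simpler in terms of a cost $c\ge0$ that vanishes for some action at each state. Let $J^\pi$ be the discounted cost of $\pi$, so that the optimal cost is zero. Given a policy $\pi_0$ and $R>0$, apply reward shaping \cite{NHR}:
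\begin{equation}\label{eq:shape}
r=(J^{\pi_0}-c-\gamma PJ^{\pi_0})/R.
\end{equation}
Then $W_k=J^{\pi_0}-RV_k$ follows the cost-minimizing version of $\GPI(m)$. It has the same policies, starts from $W_0=J^{\pi_0}$, and has errors $-R\xi_k$. Moreover,
\begin{equation}\label{eq:loss}
r(x,\pi_0(x))=0,\qquad Q^*-Q^\pi=\gamma PJ^\pi/R.
\end{equation}

\subsection{The hard instance}

Take $\ell=3$ in case (a) and $\ell=2$ in case (b). We may assume $N\ge1$. Put $n=\lfloor N\rfloor$ and $\delta=\eta/(3N)$. Then
\[
\delta\ge4/H,\qquad n\delta\le\eta/3\le1/30,\qquad\text{and in case (a)}\quad \delta\ge52\,(3/5)^m.
\]
Let $\tau=\gamma$ if $\ell=2$ and $\tau=\gamma/(2-\gamma)$ if $\ell=3$, and put $h=H(1-\tau)$. Then $\tau\ge0.98$ and $1\le h\le2$. For $0\le j\le n$, define
\[
z_j=1-j\delta,\qquad h_j=h+\tau j\delta,\qquad\theta_j=\tau(z_j+5\delta/2).
\]

\paragraph{States.} The state space is a union of disjoint closed intervals, grouped into \emph{sides} $s\in\mathbb Z/\ell\mathbb Z$. Each side has one \emph{hub} of length $1$ and $n$ \emph{probes}, numbered $1,\ldots,n$, of length $(\ell-1)\delta$. Let $\mu$ be uniform on the union. Let $\nu_s$ be uniform on hub $s$ if $\ell=2$, and on hubs $s$ and $s+1$ if $\ell=3$.

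\paragraph{Actions.} The basic actions on side $s$ are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
State & Action & Cost & Next state\\
\midrule
hub & pass & $0$ & $\nu_{s-1}$\\
hub & $\hold_j$, $0\le j\le n$ & $h_jz_j$ & $(1-j\delta)\nu_s+\delta\sum_{i=1}^{j}\mathrm{Unif}(\text{probe }i\text{ of side }s)$\\
probe $i$ & pass & $\theta_i$ & $\nu_{s-1}$\\
probe $i$ & hold & $0$ & $\nu_s$\\
\bottomrule
\end{tabular}
\end{center}
Let $\U=[-1,n\delta]$. The point $-1$ is pass, and $j\delta$ is $\hold_j$ at a hub and hold at a probe. Between consecutive points, $c$ and $P$ are affine in $u$. Thus $0\le c\le2$, the cost is $2$-Lipschitz in $u$, and $L_p=1$. All Lebesgue densities are at most $1/(\ell-1)$, and the total length is $\ell(1+(\ell-1)n\delta)$. The densities with respect to $\mu$ are therefore at most
\[
\frac{\ell}{\ell-1}+\ell n\delta\le\frac{\ell}{\ell-1}+\eta=C_\mu.
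\]

\paragraph{The idea.} Take $\ell=3$, ignore the probes and let $\gamma\to1$. Suppose hub $k$ holds at cost $2z$ and the other hubs pass. The relative costs of hubs $k,k+1,k+2$ are then $4z,2z,0$. Hubs $k$ and $k+2$ strictly prefer to pass, and hub $k+1$ is indifferent. If it holds, the next policy is a rotation of the current one, and no progress is made.

The actions $\hold_j$ break this tie, because their long-run cost decreases slowly with $j$. The probes prevent a jump to a large $j$. Those with index above $k+1$ have just been tempted to pass, which now makes every action that visits them look expensive. As the cost falls, one more probe stops being tempted in each iteration. Distracting policy iteration with briefly attractive moves is an idea from \cite{Fri,Fea}. Here it must be done without deterministic transitions.

\subsection{Progress in one iteration}

For $0\le k\le n$, let $\Pi_k$ be the set of policies under which
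\begin{itemize}
\item hub $k$ plays $\hold_k$ and the other hubs pass;
\item all probes of side $k$ hold;
\item probe $i$ of side $k+1$ holds if $i\le k+1$ and passes otherwise.
\end{itemize}
Sides are indexed modulo $\ell$. When $\ell=3$, the probes of the remaining side are unrestricted.

\begin{lemma}\label{lem:value}
Let $\pi\in\Pi_k$. Then $J^\pi=\tau^tHz_k$ on hub $k+t$ for $0\le t<\ell$. Moreover, $J^\pi\ge\gamma\tau^2Hz_k$ everywhere and $\spn J^\pi\le6$.
\end{lemma}

\begin{lemma}\label{lem:margin}
Let $\pi\in\Pi_k$ with $k<n$. At each state where $\Pi_{k+1}$ prescribes an action, $c+\gamma PJ^\pi$ is smaller at that action than at every other basic action by at least $2\delta/5$.
\end{lemma}

\subsection{Propagation through iterations}

The margin in Lemma \ref{lem:margin} absorbs both incomplete evaluation and the errors of the critic.

\begin{lemma}\label{lem:prop}
Fix $\pi_0\in\Pi_0$ and define $r$ by \eqref{eq:shape} with $R=8$. Under the conditions of Theorem \ref{thm:lower}, $\pi_k\in\Pi_k$ for all $k\le n$.
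\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the reward of Lemma \ref{lem:prop}. Since $\spn J^{\pi_0}\le6$, we have $L_r\le(2+6)/8=1$. The rewards of two actions at one state also differ by at most $(2+6)/8$, so \eqref{eq:loss} gives $|r|\le1$. By Lemmas \ref{lem:value} and \ref{lem:prop}, for $k\le n$,
\[
Q^*-Q^{\pi_k}\ge\gamma^2\tau^2Hz_k/8\ge0.99^2\cdot0.98^2\cdot\tfrac{29}{30}\cdot H/8>H/10.\qedhere
\]
\end{proof}

\subsection{Upper bounds}

We return to a general MDP. Adding a constant to $V_k$ changes no later greedy choice. We therefore shift each $V_k$ so that the residual $b_k=TV_k-V_k$ has infimum zero. Monotonicity of the Bellman operators gives
\begin{equation}\label{eq:sandwich}
V_k\le V^{\pi_{k+1}}\le V^*\le V_k+H\sup b_k.
\end{equation}
Here and in the proof of Lemma \ref{lem:drift}, integrals are with respect to $\lambda=C_\mu\mu$. This measure has mass $1+\rho$, and all transition densities with respect to it are at most $1$. Define
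\[
D_k=\sum_{t<m}(\gamma P_{\pi_{k+1}})^tb_k,\qquad F_k=D_k-b_k,\qquad d_k=\int D_k,\qquad B_k=\int b_k.
\]
Before shifting, the next iterate is $\widetilde V=V_k+D_k$. Let $s_k=\inf(T\widetilde V-\widetilde V)$, so that $V_{k+1}=\widetilde V+Hs_k$. Subtracting $\widetilde V$ from $T_{\pi_{k+1}}\widetilde V\le T\widetilde V\le TV_k+d_k$ yields
\begin{equation}\label{eq:res}
(\gamma P_{\pi_{k+1}})^mb_k\le b_{k+1}+s_k\le d_k-F_k,
\end{equation}
where the left side is zero if $m=\infty$. In particular, $s_k\ge0$ and $b_{k+1}\le d_k$.

The hard instance with $\ell=3$ relies on a transient hub that returns to itself with probability $1/2$. An evaluation of depth $m$ leaves a residual of order $2^{-m}$ there. The next lemma shows that, near the threshold, an effect of this kind is unavoidable: either the residual decays, or the values rise uniformly.

\begin{lemma}\label{lem:drift}
Let $C_\mu=1.54$ and $20\le m\le H/2$. For all $k\ge1$,
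\[
B_{k+1}-B_k\le-0.15\,d_k+0.14\,d_{k-1}+50^m(s_k+s_{k+1}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) We have $V_{k+1}\ge TV_k$ and $V_0\ge-H$. Hence $V^*-V_k\le2H\gamma^k$, and \eqref{eq:sandwich} applies.

(b) Let $E_k=V^*-V_k$, $\pi=\pi_{k+1}$ and $\chi=V^*-T_\pi V^*\ge0$. The function $V^*-TV_k$ lies between the infimum and supremum of $\gamma PE_k$. By \eqref{eq:span}, both its span and $\chi=(V^*-TV_k)-\gamma P_\pi E_k$ are at most $\rho\spn E_k$. Up to an additive constant,
\[
E_{k+1}=\sum_{t<m-1}(\gamma P_\pi)^t\chi+(\gamma P_\pi)^{m-1}(V^*-TV_k).
\]
Thus $\spn E_{k+1}\le(\rho+\cdots+\rho^m)\spn E_k$. The Bellman equation gives $\spn V^*\le2+\rho\spn V^*$, so $\spn E_0\le2/(1-\rho)$. Finally, $V^*-V^\pi\le H\sup\chi$.

(c) If $m>H/2$, part (a) is stronger. Otherwise take $C_\mu=1.54$, which is still a valid density bound. Since $V_{k+1}\ge V_k+Hs_k$, \eqref{eq:sandwich} gives $\sum_{k>j}s_k\le\sup b_{j+1}\le d_j$. Also $B_{j+1}\le1.54\,d_j$. Summing Lemma \ref{lem:drift} over $k>j$,
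\[
0.01\sum_{k>j}d_k\le(1.54+0.14+2\cdot50^m)\,d_j.
\]
Hence the tail $S_j=\sum_{k\ge j}d_k$ is at most $\Lambda d_j$, so $S_{j+1}\le(1-1/\Lambda)S_j$. Since $b_0\le2$, we have $d_0\le4m$, and so $d_k\le4m\Lambda e^{-k/\Lambda}$. By \eqref{eq:sandwich}, $\Err(\pi_{k+2})\le\sup b_{k+1}\le d_k$.
\end{proof}

\section{Examples at High Accuracy}\label{sec:examples}

\subsection{Depth one}

The following is a version of the standard slow example for value iteration; compare \cite{LDK}. Let $\gamma\ge0.9$ and $0<a<1$. Take two unit intervals $A,B$ and $\U=[0,1]$. On $B$, the reward is $1$ and the next state is uniform on $B$. On $A$, the reward is $-\gamma(1-a)u$, and the next state is uniform on $B$ with probability $u/H$ and uniform on $A$ otherwise. Then $C_\mu=2$.

As long as $\GPI(1)$ has chosen only $u=0$ on $A$, we have $Q_k(x,u)=\gamma u(a-\gamma^k)$ there. It therefore keeps $u=0$, which has value zero on $A$, while $\gamma^k>a$. The policy $u=1$ has value $\gamma aH/(1+\gamma)$ on $A$. So the relative error is at least $a/3$ during these iterations.

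\subsection{Depth at least two}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $\mu$ be uniform on $\X=[0,1]$. Fix a ternary expansion of each $x$ and call its first $n+2$ digits $x_{-1},x_0,\ldots,x_n$. For $0\le j\le n$, action $j$ costs $\gamma^{3j}$ if $x_j=0$ and is free otherwise. Its next state is uniform on
\[
\{y:\ y_j=\max(x_j-1,0),\ y_{j-1}=2\}.
\]
One further action $*$ is free and has next-state law $\mu$. All densities are at most $9$.

Place the actions $0,\ldots,n$ at distinct corners of $\U=[0,2]^{d_U}$. A point at distance $t\le1$ from the corner of $j$ mixes $j$ and $*$ with weights $1-t$ and $t$. All other points play $*$. Corners are at least $2$ apart, so this is well defined, and both $c$ and $P$ are $1$-Lipschitz.

The policy that always plays $k$ has cost $J_k(x)=\gamma^{3k+x_k}H$. For $k<n$, compare the values of $c+\gamma PJ_k$.
\begin{itemize}
\item Action $k$ gives $J_k(x)\ge\gamma^{3k+2}H$.
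\item Action $*$ and the actions $j\notin\{k,k+1\}$ make digit $k$ uniform. They give at least $\gamma^{3k+1}H(1+\gamma+\gamma^2)/3\ge\gamma^{3k+2}H$.
\item Action $k+1$ sets digit $k$ to $2$. It gives at most $\gamma^{3k+3}(1+H)<\gamma^{3k+2}H$.
\end{itemize}
So the only greedy policy for $J_k$ always plays $k+1$. After two or more steps of this policy, the law of the state does not depend on the initial state. An evaluation of depth $m\ge2$ therefore returns $J_{k+1}$ plus a constant.

Apply \eqref{eq:shape} with $R=3$ and the policy $\pi_0$ that always plays $0$. Since $0\le c\le1$ and $\spn J_0\le2$, we get $|r|\le1$ and $L_r\le1$. By induction, $\pi_k$ always plays $k$, and \eqref{eq:loss} gives the bound.
\end{proof}

\section{Conclusions}

Under the assumptions of \cite{SJH}, the horizon can be removed from the iteration count of the exact one-step update precisely when $C_\mu<2$. Deeper evaluation does not help above this threshold, and complete evaluation lowers the threshold to $3/2$. At $C_\mu=9$, the classical count $\log(1/\epsilon)/\log(1/\gamma)$ is optimal at every depth, within a factor $3+o(1)$ as $\epsilon\to0$.

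The lower bounds concern algorithms with an exact greedy step, and do not cover damped or regularized actors. We have not settled policy iteration at $C_\mu=3/2$. For finite depths between the thresholds, our upper and lower bounds are both exponential only when $C_\mu\le1.54$, and their bases differ.

\begin{thebibliography}{99}
\bibitem{AG} M. Akian and S. Gaubert. Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953, 2013.
\bibitem{BR} G. R. Blakley and P. Roy. A H\"older type inequality for symmetric matrices with nonnegative entries. \emph{Proc. Amer. Math. Soc.}, 16, 1965.
\bibitem{Fea} J. Fearnley. Exponential lower bounds for policy iteration. \emph{ICALP}, 2010.
\bibitem{Fri} O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. \emph{LICS}, 2009.
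\bibitem{Howard} R. A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.
\bibitem{JPR} E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381, 2023.
\bibitem{Lee} D. Lee. Beyond the Bellman fixed point: geometry and fast policy identification in value iteration. arXiv:2604.17457, 2026.
\bibitem{LDK} M. L. Littman, T. L. Dean and L. P. Kaelbling. On the complexity of solving Markov decision problems. \emph{UAI}, 1995.
\bibitem{MS} R. Munos and C. Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR}, 9, 2008.
\bibitem{NHR} A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. \emph{ICML}, 1999.
\bibitem{Put} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{PB} M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Math. Oper. Res.}, 4, 1979.
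\bibitem{PS} M. L. Puterman and M. C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. \emph{Management Science}, 24, 1978.
\bibitem{SR} M. S. Santos and J. Rust. Convergence properties of policy iteration. \emph{SIAM J. Control Optim.}, 42, 2004.
\bibitem{Sch} B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. \emph{Math. Oper. Res.}, 41, 2016.
\bibitem{AMPI} B. Scherrer, M. Ghavamzadeh, V. Gabillon, B. Lesner and M. Geist. Approximate modified policy iteration and its application to the game of Tetris. \emph{JMLR}, 16, 2015.
\bibitem{SJH} H. Sharma, R. Jain and S. Hegde. Randomized policy learning for continuous state and action MDPs. arXiv:2006.04331, 2020.
\bibitem{Ye} Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.}, 36, 2011.
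\bibitem{ZY} H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

We begin with the cost of a policy in $\Pi_k$.

\begin{proof}[Proof of Lemma \ref{lem:value}]
Put $e=Hz_k$. Let $J=\tau^te$ on hub $k+t$ for $0\le t<\ell$. Probes lead only to hubs, so we may define $J$ on the probes by the Bellman equation of $\pi$. For $t$ modulo $\ell$, define $a_t$ by $\gamma\int J\,d\nu_{k+t}=a_te$. Using $\gamma(1+\tau)/2=\tau$ when $\ell=3$, we get
\begin{equation}\label{eq:a}
a_0=\tau,\qquad a_1=\tau^2,\qquad\text{and if }\ell=3,\quad a_2=\gamma(1+\tau^2)/2.
\end{equation}
For $1\le t<\ell$, hub $k+t$ passes, and its Bellman equation holds because $a_{t-1}e=\tau^te$. The probes of side $k$ hold, so $J=\tau e$ on them. At hub $k$, the Bellman equation holds because
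\[
h_kz_k+(1-k\delta)\tau e+\gamma k\delta\tau e=hz_k+\tau e=e.
\]
Thus $J=J^\pi$. All its values lie between $\gamma\tau^2e\ge e-5$ and $\max\{e,\theta_1+\gamma e\}\le e+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:margin}]
Keep the notation above and put $g_t=H(a_t-a_{t-1})$. By \eqref{eq:a}, $g_1=-\tau h$ and $g_2=\tau$ for both values of $\ell$. If $\ell=3$, then also $g_0=\tau^2$. All comparisons below refer to $c+\gamma PJ^\pi$.

\emph{Probes.} At probe $i$ of side $k+t$, hold minus pass equals $g_tz_k-\theta_i$. For $t=1$ this is below $-1$. For $t=2$ it equals $\tau\delta(i-k-5/2)$, which is at most $-0.49\delta$ if $i\le k+2$ and at least $0.49\delta$ otherwise. These are the choices prescribed by $\Pi_{k+1}$.

\emph{Hubs.} The mean of $J^\pi$ on probe $i$ of side $k+t$ is $a_te+\phi_i(\theta_i-g_tz_k)$, where $\phi_i\in[0,1]$ is the mean weight that $\pi$ gives to pass there. At hub $k+t$, $\hold_j$ minus pass is therefore
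\[
\Delta_t(j)=h_jz_j+g_tz_k-j\delta a_tz_k+\gamma\delta\sum_{i=1}^{j}\phi_i(\theta_i-g_tz_k).
\]
If $t\not\equiv1$, then $0\le g_t\le1$, so $\Delta_t(j)\ge z_j-2j\delta\ge0.9$. These hubs prefer to pass. For $t=1$, we have $\phi_i=0$ if $i\le k+1$ and $\phi_i=1$ otherwise. Thus
\[
\Delta_1(j)=h_j(z_j-\tau z_k)+\gamma\delta\sum_{k+2\le i\le j}(\theta_i+\tau hz_k).
\]
This is nonnegative for $j\le k$. Since $1-\tau\le2/H\le\delta/2$, we have $\Delta_1(k+1)\le-\delta/2$. For $j\ge k+2$, using $\gamma\tau z_n\ge0.93$,
\begin{align*}
\frac{\Delta_1(j)-\Delta_1(j-1)}{\delta}
&=-h_{j-1}+\tau(z_j-\tau z_k)+\gamma(\theta_j+\tau hz_k)\\
&\ge-h-\tfrac2{30}+0.93(1+h)>\tfrac12.
\end{align*}
So hub $k+1$ prefers $\hold_{k+1}$ by at least $\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prop}]
Work with the cost iterates $W_k$. Put $\xi'_k=-8\xi_k$ and $\xi'_0=0$. By \eqref{eq:span}, $\spn(P\xi'_k)\le2.1/(5H)\le\delta/8$. We show by induction that
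\[
\pi_k\in\Pi_k,\qquad W_k=J^{\pi_k}+\zeta_k+\xi'_k\quad\text{with}\quad\spn\zeta_k\le\delta/4.
\]
This holds for $k=0$. Suppose it holds for some $k<n$. Replacing $J^{\pi_k}$ by $W_k$ changes each comparison of two actions by at most $3\delta/8<2\delta/5$. Since $c+\gamma PW_k$ is affine between basic actions, Lemma \ref{lem:margin} gives $\pi_{k+1}\in\Pi_{k+1}$. Next,
\[
\zeta_{k+1}=(\gamma P_{\pi_{k+1}})^mf,\qquad f=J^{\pi_k}-J^{\pi_{k+1}}+\zeta_k+\xi'_k.
\]
This vanishes if $m=\infty$, so let $m$ be finite.

In case (a), $\rho\le3/5$. By Lemma \ref{lem:value} and \eqref{eq:span},
\[
\spn\zeta_{k+1}\le(3/5)^{m-1}\bigl[\tfrac35(12+\delta/4)+\delta/8\bigr]\le13\,(3/5)^m\le\delta/4.
\]

In case (b), let $\sigma_0=\nu_{k+1}$, and let $\sigma_1$ be the transition law of $\hold_{k+1}$ at hub $k+1$. Every transition law of $\pi_{k+1}$ is $\nu_k$, $\sigma_0$ or $\sigma_1$. One further step sends $\nu_k$ to $\sigma_0$, sends $\sigma_0$ to $\sigma_1$, and sends $\sigma_1$ to a mixture of $\sigma_0$ and $\sigma_1$. As $m\ge2$, all $m$-step laws are such mixtures. Hence
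\[
\spn\zeta_{k+1}\le\Bigl|\int f\,d(\sigma_1-\sigma_0)\Bigr|.
\]
The signed measure $\sigma_1-\sigma_0$ moves mass $(k+1)\delta\le1/30$ from hub $k+1$ to the first $k+1$ probes of its side. These probes hold under both $\pi_k$ and $\pi_{k+1}$, so under each policy their cost is $\gamma$ times that of the hub. The term $J^{\pi_k}-J^{\pi_{k+1}}$ therefore contributes $(k+1)\delta\,|\tau z_k-z_{k+1}|\le\delta/30$ in absolute value. The terms $\zeta_k$ and $\xi'_k$ contribute at most $\delta/120$ and $\delta/8$. The total is below $\delta/4$.
\end{proof}

The last proof uses the inequality of Blakley and Roy \cite{BR} in its integral form, which follows from the matrix form by approximation with step functions. If $\kappa$ is a finite measure of mass $\omega>0$ and $q\ge0$ is bounded, measurable and symmetric, then
\begin{equation}\label{eq:BR}
\int\prod_{i=1}^mq(x_{i-1},x_i)\,d\kappa^{\otimes(m+1)}\ \ge\ \omega^{1-m}\Bigl(\int q\,d\kappa^{\otimes2}\Bigr)^m.
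\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
Here $\rho=0.54$, $\gamma^m\ge1/2$ and $m\rho^m\le10^{-4}$. Write $\pi=\pi_{k+1}$, and let $p(x,y)\le1$ be the density of $P_\pi$ with respect to $\lambda$. Put $M=d_{k-1}$, so that $0\le b_k\le M$. Note also that $0\le F_k\le P_\pi D_k\le d_k$.

\emph{Step 1: a distribution on which the residual is small.} Take states $x_i$ with $b_{k+1}(x_i)\to0$. Let $\psi_k$ be a weak limit point in $L_2(\lambda)$ of the densities of $P_\pi^m(x_i,\cdot)$. Then $0\le\psi_k\le1$ and $\int\psi_k=1$. By \eqref{eq:res}, $\limsup_iP_\pi^mb_k(x_i)\le2s_k$. By \eqref{eq:span}, it follows that $P_\pi^{m+t}b_k\le2s_k+\rho^mM$ everywhere, for all $t\ge0$. Therefore
\begin{equation}\label{eq:psi}
\int\psi_kb_k\le2s_k,\qquad\int\psi_kD_k\le\varepsilon:=2ms_k+10^{-4}M.
\end{equation}
Define $\psi_{k+1}$ in the same way for the next iteration. Integrate $b_{k+1}\le d_k-F_k$ against $1-\psi_{k+1}$, which has integral $\rho$. Since $\int F_k=d_k-B_k$, we obtain
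\begin{equation}\label{eq:B}
B_{k+1}-B_k\le-(1-\rho)d_k+\int\psi_{k+1}F_k+2s_{k+1}.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\int\psi_{k+1}F_k\le\Bigl(\rho-\frac{1-\rho}2\Bigr)d_k+\frac M8+\frac M{100}+\frac{3\varepsilon}2+2\cdot50^{m-1}(s_k+s_{k+1}).
\end{equation}
Substituting \eqref{eq:claim} into \eqref{eq:B} proves the lemma. Indeed, the coefficient of $d_k$ is $-0.46+0.54-0.23=-0.15$, that of $M$ is below $0.14$, and those of $s_k$ and $s_{k+1}$ are below $50^m$.

\emph{Step 2: reduction to two-way transitions.} Let $f=\min(\psi_{k+1},1-\psi_k)$ and $\alpha=\int f\le\rho$. Since $\psi_{k+1}\le f+\psi_k$,
\begin{equation}\label{eq:I}
\int\psi_{k+1}F_k\le\varepsilon+\alpha d_k-I,\qquad I=\iint f(x)\bigl(1-p(x,y)\bigr)D_k(y)\ge0.
\end{equation}
If $d_k\le M/2$, then $(1-\rho)d_k/2\le M/8$, and \eqref{eq:claim} follows. This includes the case $M=0$. So assume $0<M<2d_k$, and set
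\[
w=\frac{fb_k}{M},\qquad\omega=\int w\le1,\qquad q(x,y)=\min\{p(x,y),p(y,x)\},
\]
and $Z=\iint w(x)q(x,y)w(y)$. We have $f\ge w$, $D_k\ge Mw$ and $(1-p(x,y))+(1-p(y,x))\ge1-q(x,y)$. Symmetrizing, and using $\omega^2\ge\omega-1/4$,
\[
I\ge\frac M2(\omega^2-Z)\ge\frac{M\omega}2-\frac M8-\frac{MZ}2.
\]
The function $1-\psi_k-f$ is nonnegative and has integral $\rho-\alpha$. Hence, by \eqref{eq:psi},
\begin{align*}
M\omega=\int fb_k&\ge\int(1-\psi_k)(D_k-F_k)-(\rho-\alpha)M\\
&\ge(1-\rho)d_k-\varepsilon-2(\rho-\alpha)d_k.
\end{align*}
Inserting these bounds into \eqref{eq:I} gives
\begin{equation}\label{eq:Z}
\int\psi_{k+1}F_k\le\Bigl(\rho-\frac{1-\rho}2\Bigr)d_k+\frac M8+\frac{3\varepsilon}2+\frac{MZ}2.
\end{equation}

\emph{Step 3: two-way transitions leave a residual.} If $\omega=0$, then $Z=0$ and we are done. Otherwise apply \eqref{eq:BR} with $d\kappa=w\,d\lambda$. On its left side, bound $q$ by $p$. Bound $w$ by $\psi_{k+1}$ at $x_0$, by $b_k/M$ at $x_m$, and by $1$ elsewhere. Using \eqref{eq:res} and \eqref{eq:psi}, we get
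\[
MZ^m\le\int\psi_{k+1}P_\pi^mb_k\le2\int\psi_{k+1}(b_{k+1}+s_k)\le4(s_k+s_{k+1}).
\]
Every $Z\ge0$ satisfies $Z\le1/50+50^{m-1}Z^m$. Thus
\[
MZ/2\le M/100+2\cdot50^{m-1}(s_k+s_{k+1}),
\]
and \eqref{eq:Z} implies \eqref{eq:claim}.
\end{proof}

\end{document}
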